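# Exact uniform asymptotics for the estimation of a conditional tail-index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heavy-tailed regression model of Goegebeur, Guillou and Stupfler. The tail-index $\gamma$ and the Karamata function $\alpha$ are Hölder continuous in a $d$-dimensional covariate, with exponents $\eta_\gamma,\eta_\alpha\le1$. Assuming $|\alpha(y|x)|\le Ay^{-\beta}$ and nondegenerate design and hazard functions, we show that the local minimax error for the uniform norm has order $(\log n/n)^{1/k(x)}$, where
$$k(x)=2+\max\Big\{\frac d{\eta_\gamma},\ \frac d{\eta_\gamma\vee\eta_\alpha}+\frac1{\beta\gamma(x)}\Big\}.$$
We also give an explicit constant. It is attained almost surely by an estimator tuned to the class, and it cannot be improved near any law that is regular in a little-Hölder sense. Near such a law, when the first term of the maximum is strictly larger, not knowing the slowly varying function costs nothing to first order, and every estimator based only on the exceedances of a deterministic diverging threshold misses the optimal rate. If $\eta_\alpha\ge\eta_\gamma$, the rate can be attained without knowing the class.

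**AMS Subject Classifications:** 62G32, 62G05, 62G20, 62C20.

**Keywords:** Tail-index, uniform convergence, exact minimax constant, optimal recovery, adaptation.

## 1 Introduction

A survival function is heavy-tailed when it can be written as $y^{-1/\gamma}L(y)$, with $\gamma>0$ and $L$ slowly varying. Extrapolation beyond the data rests on the tail-index $\gamma$. Since $L$ is unknown, $\gamma$ is estimated from the largest observations, as in Hill [20], and convergence is slower than in a parametric model. The best rates were found by Hall and Welsh [19], and sharp risk bounds by Drees [12]. Adaptation is studied by Carpentier and Kim [5] and Boucheron and Thomas [3].

When a covariate $X$ is observed, the tail-index becomes a function $\gamma(x)$. Kernel estimators for random covariates were proposed by Daouia *et al.* [7], Goegebeur *et al.* [16] and Gardes and Stupfler [15]. For an index that varies in time, see de Haan and Zhou [18] and Li and Peng [23], who construct uniform confidence bands under serial dependence.

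Our starting point is the work of Goegebeur, Guillou and Stupfler [17] on the kernel Hill estimator
$$\frac{\sum_iK_h(x-X_i)(\log Y_i-\log\omega_{n,x})\mathbb 1_{\{Y_i>\omega_{n,x}\}}}{\sum_iK_h(x-X_i)\mathbb 1_{\{Y_i>\omega_{n,x}\}}}.\tag{1}$$
They obtain an almost sure uniform rate, with a normalisation that depends on $x$. Their model gives separate Hölder exponents to the design density, to $\gamma$, and to the functions $c_L$ and $\alpha$ in the Karamata representation of $L$. Their rate involves the smallest of these four exponents, say $\eta$. If $\alpha$ is bounded by $Ay^{-\beta}$, balancing the terms of their Theorem 2 gives $n^{-1/(2+d/\eta+1/(\beta\gamma(x)))}$, up to logarithms.

We determine the optimal form of such a theorem, for Hölder exponents at most 1 and under the nondegeneracy condition $(A_3)$ below. The cost $1/(\beta\gamma(x))$ of working in the tail is added to $d/(\eta_\gamma\vee\eta_\alpha)$, which involves the *larger* of two exponents. The reason is that, when $\alpha$ is smoother than $\gamma$, the fine variations of $\gamma$ can be read from non-extreme observations. The extremes are then needed only to estimate a smooth correction. We find the exact constant near regular laws in every regime, including the usual case $\eta_\alpha=\eta_\gamma$. To our knowledge, no exact minimax constant for the uniform norm was available for a conditional tail-index.

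Outside extreme value theory, such constants go back to Korostelev [21], and their link with optimal recovery is due to Donoho [11]. See also Korostelev and Nussbaum [22] and Bertin [2]. We follow Gaïffas [14] in using a spatially varying normalisation and a localised lower bound. In those works the constant comes from a single least favourable bump. Here two bumps of different widths interact, and the constant solves a variational problem with two nested constraints, as for the ground state of the generalised random energy model (Derrida [9], Derrida and Gardner [10]).

Three other ideas are borrowed. Weighting extremes according to their level is due to Csörgő *et al.* [6]. Estimating a rough function from abundant data and a smooth offset from scarce data is familiar in transfer learning (Du *et al.* [13], Cai and Pu [4]). Our adaptive estimator selects the simplest function that passes a family of local tests, as in Davies and Kovac [8].

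Section 2 contains the estimator and the results, and Section 3 their proofs. Auxiliary lemmas are collected in the Appendix.

## 2 Main results

Let $S\subset\mathbb R^d$ be compact and let $\Omega$ be a nonempty compact subset of its interior. Fix a norm $\|\cdot\|$ whose unit ball has volume $\mathcal V$. We observe independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ satisfying the following condition.

**(SP)** $X$ has a density $f$, and for $x\in S$ and $y\ge1$,
$$\bar F(y|x):=\mathbb P(Y>y\,|\,X=x)=c_L(x)\,y^{-1/\gamma(x)}\exp\Big(\int_1^y\frac{\alpha(v|x)}v\,dv\Big).$$

Fix $\eta_\gamma,\eta_\alpha,\eta_0\in(0,1]$ and positive constants $M_\gamma,M_\alpha,A,\beta,C_0$. Let $\mathcal P$ be the class of laws satisfying (SP) and, for all $x,x'\in S$ and $y\ge1$:

**$(A_1)$** $|\gamma(x)-\gamma(x')|\le M_\gamma\|x-x'\|^{\eta_\gamma}$ and $|\alpha(y|x)-\alpha(y|x')|\le M_\alpha\|x-x'\|^{\eta_\alpha}$.

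**$(A_2)$** $|\alpha(y|x)|\le Ay^{-\beta}$.

**$(A_3)$** The functions $\gamma$, $1/\gamma-\alpha$ and $fc_L$ take values in $[1/C_0,C_0]$, and $fc_L$ is Hölder continuous with exponent $\eta_0$ and constant $C_0$.

Compared with [17], we have quantified the decay of $\alpha$ and bounded $1/\gamma-\alpha$ from below. Given $(A_2)$, the latter bound can always be arranged by dividing $Y$ by a large constant.

Put $Z=\log(Y\vee1)$ and, for $t\ge0$,
$$\theta=1/\gamma,\qquad a(x,t)=\alpha(e^t|x),\qquad\lambda(x,t)=\theta(x)-a(x,t),\qquad r(x,t)=f(x)\bar F(e^t|x).$$
Thus $\lambda(x,\cdot)$ is the conditional hazard function of $Z$ on $(0,\infty)$. The information in the bulk and in the tail is measured by
$$J(x)=\int_0^\infty\frac{r(x,t)}{\lambda(x,t)}\,dt\qquad\text{and}\qquad D(x)=\lim_{t\to\infty}e^{\theta(x)t}r(x,t).$$

The following quantities depend on $x$ only through $(\theta,D,J)$. Let $\eta_1=\eta_\gamma$, $M_1=M_\gamma\theta^2$, $\eta_2=\eta_\gamma\vee\eta_\alpha$ and
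$$M_2=\begin{cases}M_1&\text{if }\eta_\gamma>\eta_\alpha,\\ M_1\wedge M_\alpha&\text{if }\eta_\gamma=\eta_\alpha,\\ M_\alpha&\text{if }\eta_\gamma<\eta_\alpha.\end{cases}$$
Set
$$p_j=d/\eta_j,\qquad q=\theta/\beta,\qquad k_1=2+p_1,\qquad k_2=2+p_2+q,\qquad k=k_1\vee k_2,$$
$$c_1=\frac{2\mathcal VJ\,\Gamma(p_1+1)}{M_1^{p_1}\,\Gamma(k_1+1)},\qquad c_2=\frac{2\mathcal VD\,\Gamma(p_2+1)\Gamma(q+1)}{\theta^2M_2^{p_2}A^q\,\Gamma(k_2+1)}.$$
With $\mathcal U=\{u\in[0,\infty)^2:\ u_2\le p_2,\ u_1+u_2\le p_1\}$, define
$$\phi_n(x)=\max_{u\in\mathcal U}\ \sum_{j=1}^2\Big(\frac{2u_j\log n}{k\,c_j\,n}\Big)^{1/k_j},\qquad\psi_n(x)=\gamma^2(x)\,\phi_n(x).\tag{2}$$
The function $\psi_n$ will be the exact error. It has order $(\log n/n)^{1/k(x)}$. The two terms in (2) correspond to the two bumps
$$w_1(z;\varepsilon)=(\varepsilon-M_1\|z\|^{\eta_1})_+,\qquad w_2(z,t;\varepsilon)=(\varepsilon-M_2\|z\|^{\eta_2}-Ae^{-\beta t})_+.$$

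We now construct the estimator. Suppose first that we have three independent samples: a main sample of size $n$, and a tuning sample and an offset sample, each of size $m=\lfloor n/\log n\rfloor$. For $Q\subset S$ let
$$G_Q(t)=\mathbb P(X\in Q,\ Z>t)=\int_Qr(z,t)\,dz.$$
Denote its empirical versions in the three samples by $\hat G_Q$, $\bar G_Q$ and $\tilde G_Q$, respectively.

Cubes are dyadic and half-open. A cube $Q$ has centre $x_Q$ and volume $|Q|$, and prescribed side lengths are rounded down to powers of 2. A *block* is a cube of side $e^{-\sqrt{\log n}}$. We work separately on each block $W$ that meets $\Omega$.

*Tuning.* Let $t_*=\sqrt{\log n}$, $\Delta=1/\log n$ and $t_j=j\Delta$ for $0\le j\le j_n:=\lfloor\log n\log\log n\rfloor$. With $\bar r=\bar G_W/|W|$, put
$$\bar\theta=\log\frac{\bar r(t_*)}{\bar r(t_*+1)},\qquad\bar D=e^{\bar\theta t_*}\bar r(t_*),\qquad\bar J_j=\frac{\Delta^2}{1/\bar r(t_j)-1/\bar r(t_{j-1})},$$
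and $\bar J=\sum_{j=1}^{j_n}\bar J_j$, $\nu_j=\bar J_j/\bar J$. On $W$, compute $M_j,q,k_j,k,c_j$ from $(\bar\theta,\bar D,\bar J)$. Let $\phi=\varepsilon_1^*+\varepsilon_2^*$ be the resulting maximum in (2), where $\varepsilon_1^*,\varepsilon_2^*$ are its two terms at the maximiser. Set
$$\hat\psi=\phi/\bar\theta^2,\qquad\varepsilon_0=n^{-1/k},\qquad\varepsilon_j=\varepsilon_j^*\vee\sqrt{\varepsilon_0\phi}\quad(j=1,2).$$
*Fine* cubes $Q$ have side $\varepsilon_0^{1/\eta_1}$ and *coarse* cubes $R$ have side $\varepsilon_0^{1/\eta_2}$.

*Bulk statistic.* For a fine cube $Q$ let
$$b_Q=\sum_{j=1}^{j_n}\frac{\nu_j}\Delta\log\frac{G_Q(t_{j-1})}{G_Q(t_j)}.$$
Define $\hat b_Q$ and $\tilde b_Q$ in the same way from $\hat G_Q$ and $\tilde G_Q$, and let $\tilde b$ be the function equal to $\tilde b_Q$ on each $Q$. Put $\hat B_Q=\sum_{Q'}\kappa_{QQ'}\hat b_{Q'}$, where the weights sum to one and are proportional to $w_1(x_{Q'}-x_Q;\varepsilon_1)$.

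*Tail statistic.* On the main sample, write
$$\mathsf N(w)=\frac1n\sum_{i=1}^nw(X_i,Z_i),\qquad\mathsf R(w)=\frac1n\sum_{i=1}^n\int_0^{Z_i}w(X_i,t)\,dt.$$
For a coarse cube $R$ and a function $g$ of the covariate, let
$$w_R(z,t)=w_2(z-x_R,t;\varepsilon_2)\mathbb 1_{\{t\le\log^2n\}},\qquad\hat T_R(g)=\frac{\mathsf N(w_R)-\mathsf R(gw_R)}{\mathsf R(w_R)}.$$
The estimator (1) is $\mathsf R(w)/\mathsf N(w)$ for the product weight $w(z,t)=K_h(x-z)\mathbb 1_{\{t>\log\omega_{n,x}\}}$. With the weight $w_R$, the threshold rises with the distance from the point of estimation.

Finally, for $x\in Q\subset R\subset W$, define
$$\frac1{\hat\gamma(x)}=\begin{cases}\hat T_R(0)&\text{if }(\eta_2,M_2)=(\eta_1,M_1)\quad\text{(direct case)},\\ \hat B_Q+\hat T_R(\tilde b)&\text{otherwise}\quad\text{(corrected case)}.\end{cases}\tag{3}$$
If any step is undefined, set $\hat\gamma=\hat\psi=1$ on $W$.

Given a single sample of size $N$, take the largest $n$ of the form $\lfloor e^{\sqrt i}\rfloor$, $i\in\mathbb N$, such that $n+2m\le N$. Split the first $n+2m$ observations into three samples, and call the resulting statistics $\hat\gamma_N$ and $\hat\psi_N$. They use only the data and $(\eta_\gamma,M_\gamma,\eta_\alpha,M_\alpha,\beta,A)$.

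For $P_0\in\mathcal P$, let $\mathcal P_n(P_0)$ be the set of laws in $\mathcal P$ that have the same $f$ and $c_L$ as $P_0$ and satisfy $\sup|\lambda-\lambda_0|\le(\log n)^{-2}$. Inside a probability, $\gamma$ and $\psi_n$ refer to the law generating the data.

**Theorem 1.** *The following statements hold for every $\delta>0$.*

*(i) Uniformly in $P\in\mathcal P$,*
$$\mathbb P\big(|\hat\gamma_n(x)-\gamma(x)|\le(1+\delta)\hat\psi_n(x)\ \text{ for all }x\in\Omega\big)\to1.$$

*(ii) For every $P_0\in\mathcal P$, we have $\sup_\Omega|\hat\psi_n/\psi_n-1|\to0$ in probability, uniformly in $P\in\mathcal P_n(P_0)$.*

*(iii) For every $P\in\mathcal P$,*
$$\limsup_{n\to\infty}\ \sup_{x\in\Omega}\frac{|\hat\gamma_n(x)-\gamma(x)|}{\psi_n(x)}\le1\quad\text{almost surely}.$$

Part (i) provides a simultaneous confidence band whose coverage is uniform over $\mathcal P$.

Call $P_0$ *interior* if it satisfies $(A_1)$–$(A_3)$ with strictly smaller values of $M_\gamma,M_\alpha,A,C_0$. Call it *regular at $x_0$* if, in addition,
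$$|\gamma(x)-\gamma(x')|=o(\|x-x'\|^{\eta_\gamma}),\qquad\sup_{y\ge1}|\alpha(y|x)-\alpha(y|x')|=o(\|x-x'\|^{\eta_\alpha})$$
as $x,x'\to x_0$, and $\alpha(y|x)=o(y^{-\beta})$ as $x\to x_0$ and $y\to\infty$. For an exponent below 1, Lipschitz continuity implies the corresponding condition. For an exponent equal to 1, the condition requires a vanishing derivative at $x_0$.

**Theorem 2.** *Let $x_0$ be an interior point of $\Omega$, and let $U_n$ be the ball with centre $x_0$ and radius $e^{-\sqrt{\log n}}$. If $P_0$ is regular at $x_0$, then for every $\delta>0$,*
$$\inf_{\tilde\gamma_n}\ \sup_{P\in\mathcal P_n(P_0)}\mathbb P\Big(\sup_{x\in U_n}\frac{|\tilde\gamma_n(x)-\gamma(x)|}{\psi_n(x)}>1-\delta\Big)\to1,$$
*where the infimum is over all estimators. If $P_0$ is only interior, the same holds with some positive constant in place of $1-\delta$. If $k_1>k_2(x_0)$, both statements remain true when the supremum is restricted to laws with the same $\alpha$ as $P_0$.*

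Formula (2) has three regimes at a given point $x$.

- If $k_2>k_1$, which always holds when $\eta_\alpha\le\eta_\gamma$, then
$$\psi_n\sim\gamma^2\Big(\frac{2p_2\log n}{k_2c_2n}\Big)^{1/k_2}.$$
- If $k_1>k_2$, then
$$\psi_n\sim\gamma^2\Big(\frac{2p_1\log n}{k_1c_1n}\Big)^{\eta_\gamma/(2\eta_\gamma+d)}.$$
This is the rate of ordinary nonparametric regression, with Korostelev's constant for the Fisher information $J$. By the last statement of Theorem 2, knowing $f$ and the whole slowly varying function would not improve this constant near a regular law.
- If $k_1=k_2$, both terms contribute. The maximiser is $u_2=\min\{p_2,\ p_1/(1+(c_2/c_1)^{1/(k-1)})\}$ and $u_1=p_1-u_2$.

Since $k_2$ depends on $\gamma(x)$, one law can exhibit all three regimes. As an example, take $d=2$, $\eta_\gamma=1/2$, all other Hölder exponents equal to 1, and $\beta\gamma(x)=1$. Up to logarithms, the error is then $n^{-1/6}$, whereas the bound of [17] is $n^{-1/7}$.

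The next result shows that non-extreme observations are needed in the second regime.

**Theorem 3.** *Let $P_0$ be interior, let $U\subset\Omega$ be a ball, and put $\gamma^*=\sup_U\gamma_0$. Let $\omega_n\to\infty$ be deterministic, and assume that $N_n=n\,\omega_n^{-1/\gamma^*}\log^2\omega_n$ satisfies $\liminf\log N_n/\log n>0$. Then, for some $c>0$,*
$$\inf_{\tilde\gamma_n}\ \sup_{P\in\mathcal P_n(P_0)}\mathbb P\Big(\sup_U|\tilde\gamma_n-\gamma|>c\Big(\frac{\log n}{N_n}\Big)^{1/k_1}\Big)\to1,$$
*where the infimum is over all functions of $(X_i,Y_i\vee\omega_n)_{i\le n}$.*

Since $N_n=o(n)$, all these estimators miss the optimal rate if $k_1\ge k_2$ on $U$. This includes (1) with any kernel, any bandwidth and any thresholds $\omega_{n,x}\ge\omega_n$. The loss is a power of $n$ when $\omega_n$ is one. The rate is also missed for thresholds that grow too fast for the theorem, because lowering $\omega_n$ only enlarges the set of estimators.

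Our last result concerns the case where the class is unknown.

**Theorem 4.** *(i) There is an estimator $\check\gamma_n$, depending only on the data, with the following property. For every class $\mathcal P$ with $\eta_\alpha\ge\eta_\gamma$, there is $C<\infty$ such that*
$$\sup_{P\in\mathcal P}\mathbb P\Big(\sup_\Omega\frac{|\check\gamma_n-\gamma|}{\psi_n}>C\Big)=O(n^{-2}).$$

*(ii) Let $0<\eta<1$. Consider the two classes with $(\eta_\gamma,\eta_\alpha)=(\eta,1)$ and $(1,\eta)$, with the other constants equal and $C_0$ large enough. There is $c>0$ such that, for large $n$, every estimator satisfies $\mathbb P(\sup_\Omega|\tilde\gamma_n-\gamma|/\psi_n>n^c)\ge c$ under some law of one of the two classes, where $\psi_n$ is computed for that class.*

A class with $\eta_\alpha<\eta_\gamma$ is contained in one with both exponents equal to $\eta_\alpha$. So $\check\gamma_n$ is always at least as fast as the rate quoted from [17] in the Introduction. It is defined by a finite exhaustive search, and we claim neither computational efficiency nor the exact constant for it.

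## 3 Proofs of the main results

The letters $c,C$ denote positive constants that may change from line to line. In the upper bounds, all constants and $o(1)$ terms are uniform over $\mathcal P$ and over the cubes involved. We write $u\lesssim v$ for $u\le n^{o(1)}v$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$.

Let $\Sigma$ be a sum of independent centred variables, bounded by $b$, with total variance $v$. Bernstein's inequality states that
$$\mathbb P(\Sigma>u)\le\exp\{-u^2/(2v+2bu/3)\}.$$
In particular, $|\Sigma|\lesssim\sqrt v+b$ w.o.p. We also use two immediate consequences of the assumptions:
$$r(x,t)=D(x)e^{-\theta(x)t}\exp\{O(e^{-\beta t})\},\qquad\Big|\log\frac{r(x,t)}{r(x',t)}\Big|\le C(1+t)\|x-x'\|^c.\tag{4}$$

The key to Theorem 1 is a decomposition of the error into a bias and two uncorrelated noises. Fix a block $W$, and let $W^+$ be the union of $W$ and the adjacent blocks. Condition on a tuning sample for which Lemma 2(i) holds. Until the end of the proof of Theorem 1, the quantities $M_j,q,k_j,k,c_j$ are those computed from $(\bar\theta,\bar D,\bar J)$. Put
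$$\sigma_j(\varepsilon)=\frac{2\varepsilon}{k_j\sqrt{nc_j\varepsilon^{k_j}}}.$$
This is a decreasing function of $\varepsilon$, because $k_j>2$.

**Proposition 1.** *There are variables $\xi_{1,Q}$ and $\xi_{2,R}$ with unit variance, each a sum over the main sample of independent centred terms bounded by $n^{-c}$, such that $\xi_{1,Q}$ and $\xi_{2,R}$ are uncorrelated and, w.o.p., for all $x\in Q\subset R\subset W$,*
$$\Big|\frac1{\hat\gamma(x)}-\theta(x)\Big|\le\sum_{j=1}^2\Big(1-\frac2{k_j}\Big)\varepsilon_j^*+(1+o(1))\big\{\sigma_1(\varepsilon_1^*)|\xi_{1,Q}|+\sigma_2(\varepsilon_2^*)|\xi_{2,R}|\big\}+o(\phi).$$

**Proof of Proposition 1.** By Lemma 1(ii), $\phi\asymp\varepsilon_0(\log n)^{1/k}$. Hence $\varepsilon_0=o(\varepsilon_j)$, $\varepsilon_j\lesssim\varepsilon_0$ and $\varepsilon_j=\varepsilon_j^*+o(\phi)$. Moreover,
$$\varepsilon_0\le n^{-c},\qquad n\varepsilon_0^{p_1}\ge\varepsilon_0^{-2},\qquad n\varepsilon_0^{p_2+q}\ge\varepsilon_0^{-2}.\tag{5}$$
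For large $n$, all windows lie in $W^+\subset S$. On $W^+$, the function $\theta$ is $\eta_1$-Hölder with constant $(1+o(1))M_1$.

*Step 1: noise in the bulk.* For a fine cube $Q$ and $j\le j_n$ we have $G_Q(t_j)\gtrsim|Q|\asymp\varepsilon_0^{p_1}$. By (5), $|\hat G_Q(t_j)/G_Q(t_j)-1|\lesssim\varepsilon_0$ w.o.p. Expanding the logarithms gives
$$\hat b_Q-b_Q=\frac1n\sum_{i=1}^ng_Q(X_i,Z_i)+O(n^{o(1)}\varepsilon_0^2),\tag{6}$$
where $g_Q=\sum_j\nu_jg_{Q,j}/\Delta$ and
$$g_{Q,j}(z,t)=\mathbb 1_Q(z)\Big\{\frac{\mathbb 1_{\{t>t_{j-1}\}}}{G_Q(t_{j-1})}-\frac{\mathbb 1_{\{t>t_j\}}}{G_Q(t_j)}\Big\}.$$
The same expansion holds for $\tilde b_Q$, with the average taken over the offset sample.

Each $g_{Q,j}(X,Z)$ is centred, with variance $1/G_Q(t_j)-1/G_Q(t_{j-1})$. For $j<j'$, the function $g_{Q,j}$ is constant on the support of $g_{Q,j'}$, so the two are orthogonal. By Lemma 2(i),
$$\mathbb Eg_Q^2=(1+o(1))\sum_j\frac{\nu_j^2}{|Q|\bar J_j}=\frac{1+o(1)}{|Q|\bar J},\qquad|g_Q|\lesssim\frac1{|Q|}.\tag{7}$$

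Distinct cubes give orthogonal variables, and the side of $Q$ is negligible compared with the radius of the support of $w_1(\cdot;\varepsilon_1)$. By Riemann summation and Lemma 1(i), the linear part of $\sum_{Q'}\kappa_{QQ'}(\hat b_{Q'}-b_{Q'})$ has variance
$$(1+o(1))\frac{\int w_1^2}{n\bar J(\int w_1)^2}=(1+o(1))\sigma_1^2(\varepsilon_1).$$
Let $\xi_{1,Q}$ be this linear part, standardised. Only $n^{o(1)}$ weights are nonzero, so its summands are $\lesssim(n|Q|)^{-1/2}\lesssim\varepsilon_0$.

*Step 2: bias in the bulk.* This step concerns the corrected case, in which $\eta_\alpha\ge\eta_\gamma$. Put
$$a_\nu(z)=\sum_j\frac{\nu_j}\Delta\int_{t_{j-1}}^{t_j}a(z,t)\,dt,\qquad b=\theta-a_\nu.$$
The function $a_\nu$ is $\eta_\alpha$-Hölder with constant $M_\alpha$. The ratio $G_Q(t_j)/G_Q(t_{j-1})$ is a weighted average over $z\in Q$ of $\exp\{-\int_{t_{j-1}}^{t_j}\lambda(z,t)dt\}$, and $\lambda(\cdot,t)$ oscillates by $O(\varepsilon_0)$ on $Q$. Therefore
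$$b_Q=b(z)+O(\varepsilon_0)\quad\text{for }z\in Q.\tag{8}$$

On the window of $\hat B_Q$, the oscillation of $a_\nu$ is $O(\varepsilon_1^{\eta_\alpha/\eta_\gamma})$. This is $o(\phi)$ if $\eta_\alpha>\eta_\gamma$. It is also $o(\phi)$ if $\eta_\alpha=\eta_\gamma$, since then $k=k_1+q$ and $\varepsilon_1=o(\phi)$.

On the support of $w_1$ we have $M_1\|z\|^{\eta_1}=\varepsilon_1-w_1$. Lemma 1(i) thus gives, for $x\in Q$,
$$\Big|\sum_{Q'}\kappa_{QQ'}b_{Q'}-b(x)\Big|\le\varepsilon_1-\frac{\int w_1^2}{\int w_1}+o(\phi)=\Big(1-\frac2{k_1}\Big)\varepsilon_1+o(\phi).\tag{9}$$

*Step 3: noise in the tail.* Write $w=w_R$. On its support, $c\log n\le t\le\log^2n$. There, (4) and Lemma 2(i) give $r=(1+o(1))\bar De^{-\bar\theta t}$ and $\lambda=(1+o(1))\bar\theta$. Truncation at $\log^2n$ changes the integrals of Lemma 1(i) by $O(e^{-c\log^2n})$. Hence
$$\iint w^2r\sim\bar\theta c_2\varepsilon_2^{k_2},\qquad\iint wr\sim\tfrac12\bar\theta k_2c_2\varepsilon_2^{k_2-1}.\tag{10}$$

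Let $\mu$ be the probability measure with density proportional to $wr$. Take $g=0$ in the direct case. In the corrected case take $g=\tilde b$ and condition also on the offset sample. With $T_R=\int(\lambda-g)\,d\mu$,
$$\hat T_R(g)-T_R=\frac{\{\mathsf N(w)-\mathsf R(\lambda w)\}+\mathsf R((\lambda-g-T_R)w)}{\mathsf R(w)}.\tag{11}$$

Let $h$ be a function bounded by $H$ on the support of $w$. Then $|\int_0^Z(hw)(X,t)dt|\lesssim H\varepsilon_0$, and this variable is nonzero with probability $\lesssim\varepsilon_0^{p_2+q}$. Bernstein's inequality, (5) and (10) yield
$$\Big|\frac{\mathsf R(hw)}{\iint wr}-\int h\,d\mu\Big|\lesssim H\varepsilon_0\quad\text{w.o.p.}$$
With $h=1$, this gives $\mathsf R(w)\sim\iint wr$. Next take $h=\lambda-g-T_R$, which has $\mu$-mean zero. By $(A_1)$, $(A_2)$ and (6)–(8), its oscillation on the support of $w$ is at most $n^{-c}$ w.o.p. So the last term in the numerator of (11) contributes $o(\varepsilon_0)$ to the ratio.

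The term in braces in (11) is an average of copies of
$$V=w(X,Z)-\int_0^Z(w\lambda)(X,t)\,dt.$$
This is the integral of $w$ against the compensated counting process of $Z$. Thus $\mathbb E(V|X)=0$ and $\mathbb EV^2=\iint w^2\lambda r$ (see [1, Chapter II]). Let $\xi_{2,R}$ be the standardised average. Its summands are $\lesssim\varepsilon_0(n\varepsilon_0^{k_2})^{-1/2}\le\varepsilon_0$. By (10) and (11), w.o.p.,
$$|\hat T_R(g)-T_R|\le(1+o(1))\sigma_2(\varepsilon_2)|\xi_{2,R}|+o(\phi).\tag{12}$$
The variable $V$ vanishes unless $Z>t_{j_n}$, and on that event every $g_Q$ depends on $X$ alone. Therefore $\xi_{1,Q}$ and $\xi_{2,R}$ are uncorrelated.

*Step 4: bias in the tail.* By the definition of $w$ and (10),
$$\int\big(M_2\|z-x_R\|^{\eta_2}+Ae^{-\beta t}\big)d\mu=\varepsilon_2-\int w\,d\mu=\Big(1-\frac2{k_2}\Big)\varepsilon_2+o(\phi).\tag{13}$$
In the direct case, (13) bounds $|T_R-\theta(x)|$ for $x\in R$, up to $o(\phi)$.

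In the corrected case, $(\eta_2,M_2)=(\eta_\alpha,M_\alpha)$. Put $\mu_Q=\mu(Q\times[0,\infty))$. By (10), $\mu_Q\le C|Q|\varepsilon_0^{-p_2}$. By (8),
$$\int(\tilde b-b)\,d\mu=\sum_Q\mu_Q(\tilde b_Q-b_Q)+O(\varepsilon_0).$$
Insert the expansion (6). By (7) and (5), both the variance of the linear part and the bound on its summands are
$$\lesssim\max_Q\frac{\mu_Q}{n|Q|}\lesssim\frac1{n\varepsilon_0^{p_2}}\le\varepsilon_0^{2+q}.$$
Hence $\int(\tilde b-b)d\mu=O(\varepsilon_0)$ w.o.p. Since $\lambda-b=a_\nu-a$, we get
$$T_R=\int\{a_\nu(z)-a(z,t)\}\,d\mu+O(\varepsilon_0).$$
So in this case (13) bounds $|T_R-a_\nu(x)|$ for $x\in R$, up to $o(\phi)$.

It remains to combine these bounds with Step 1, (9) and (12), using $\theta=b+a_\nu$ and $\sigma_j(\varepsilon_j)\le\sigma_j(\varepsilon_j^*)$. In the direct case, the terms with $j=1$ only enlarge the bound. ∎

**Proof of Theorem 1.** Consider the convex set
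$$\mathcal C=\Big\{\xi\in[0,\infty)^2:\ \xi_2^2\le\frac{2p_2}k\log n,\quad\xi_1^2+\xi_2^2\le\frac{2p_1}k\log n\Big\}.$$
For a Euclidean unit vector $v\in\mathbb R^2$ and $0<u=O(\sqrt{\log n})$, Proposition 1 and Bernstein's inequality give
$$\mathbb P(v_1\xi_{1,Q}+v_2\xi_{2,R}>u)\le e^{-(1-o(1))u^2/2}.$$
Choose finitely many unit vectors $v$ such that $|\xi|\le\frac{1+2\delta}{1+\delta}\max_v v\cdot\xi$ for all $\xi\in\mathbb R^2$. The block contains $O(n^{p_2/k})$ coarse cubes and $O(n^{p_1/k})$ fine cubes. Take a union bound over coarse cubes for the first constraint, and over fine cubes and the chosen vectors for the second. With probability at least $1-n^{-c}$, where $c$ depends on $\delta$,
$$(|\xi_{1,Q}|,|\xi_{2,R}|)\in(1+2\delta)\,\mathcal C\quad\text{for all }Q\subset R\subset W.\tag{14}$$

By (2), $\phi$ is the maximum over $\mathcal C$ of the strictly concave function $\sum_j\{\xi_j^2/(nc_j)\}^{1/k_j}$. Its partial derivatives are infinite on the axes, so the maximiser $\xi^*$ has positive coordinates. The $j$th partial derivative at $\xi^*$ is $2\varepsilon_j^*/(k_j\xi_j^*)=\sigma_j(\varepsilon_j^*)$. The first-order condition therefore reads
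$$\sum_j\sigma_j(\varepsilon_j^*)\xi_j\le\sum_j\sigma_j(\varepsilon_j^*)\xi_j^*=\sum_j\frac2{k_j}\varepsilon_j^*\qquad\text{for all }\xi\in\mathcal C.$$
Together with (14) and Proposition 1, this gives $|1/\hat\gamma-\theta|\le(1+2\delta+o(1))\phi$ on $W$. Hence $|\hat\gamma-\gamma|\le(1+3\delta)\hat\psi$ on $W$ for large $n$.

Only $n^{o(1)}$ blocks meet $\Omega$. The last inequality thus holds on all of $\Omega$ with probability at least $1-n^{-c}$, uniformly over $\mathcal P$. As $\delta$ is arbitrary, (i) follows.

By Lemmas 1(ii) and 2, $\sup_\Omega|\hat\psi/\psi_n-1|\le o(1)$ w.o.p., uniformly over $\mathcal P_n(P_0)$. For a total sample size $N$ we have $n/N\to1$, so $\psi_n/\psi_N\to1$ uniformly. Also $\mathcal P_N(P_0)\subset\mathcal P_n(P_0)$. This proves (ii).

Finally, $n^{-c}$ is summable along the sequence $\lfloor e^{\sqrt i}\rfloor$, and the Borel–Cantelli lemma gives (iii). ∎

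In the lower bounds, we replace the sample by a Poisson process with intensity $n'P$, where $n'=n+n^{2/3}$. With probability tending to one this process contains $n$ points, to which any estimator can be applied in random order. It is therefore enough to treat the Poisson model.

We perturb only the hazard $\lambda$. The density $f$, the function $c_L$ and the law on $\{Y\le1\}\cup\{X\notin S\}$ stay fixed. The *affinity* of two laws is the integral of the minimum of their densities.

**Proof of Theorem 2.** All quantities in (2) are now evaluated at $x_0$ under $P_0$, and we write $\phi=\phi_n(x_0)$, $\psi=\psi_n(x_0)$. For $P\in\mathcal P_n(P_0)$,
$$|\theta-\theta_0|\le(\log n)^{-2},\qquad|a-a_0|\le2\min\{(\log n)^{-2},Ae^{-\beta t}\}.$$
Hence $D(x)\to D_0(x_0)$ and $J(x)\to J_0(x_0)$, uniformly over such $P$ and over $x\in U_n$. By Lemma 1(ii), we may replace $\psi_n(x)$ by $\psi$ in the statement.

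*Step 1: the alternatives.* Fix $\zeta\in(0,1)$. Let $u=(p_1,0)$ if $k_1>k_2$, let $u=(0,p_2)$ if $k_2>k_1$, and let $u$ be the maximiser in (2) if $k_1=k_2$. In each case $u$ does not depend on $n$. Let $\varepsilon_1,\varepsilon_2$ be the corresponding terms of (2). Then $\varepsilon_j\le\phi$ and $\varepsilon_1+\varepsilon_2\sim\phi$.

Put $h_j=(\phi/M_j)^{1/\eta_j}$ and $C_1=1+2^{1/\eta_1}$. In $U_n$, choose $K=n^{p_2/k+o(1)}$ disjoint balls $B(z_i,C_1h_2)$, called *cells*. The *core* of cell $i$ is $B(z_i,h_2/\log n)$.

If $u_1>0$, then $p_1>p_2$, and in each core we choose $K'=n^{(p_1-p_2)/k+o(1)}$ disjoint balls $B(z_{il},C_1h_1)$. If $u_1=0$, take $K'=1$ and $z_{i1}=z_i$.

For independent uniform signs $s_i,s_{il}$, put
$$\Phi_1(z)=\sum_{i,l}s_{il}(\varepsilon_1-M_1\|z-z_{il}\|^{\eta_1})_+,\qquad\Phi_2(z)=\sum_is_i(\varepsilon_2-M_2\|z-z_i\|^{\eta_2})_+,$$
$$\theta=\theta_0+\zeta(\Phi_1+\Phi_2),\qquad a=a_0+\zeta\,\mathrm{sign}(\Phi_2)\min(|\Phi_2|,Ae^{-\beta t}).$$
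Then
$$\lambda-\lambda_0=\zeta\sum_{i,l}s_{il}\,w_1(z-z_{il};\varepsilon_1)+\zeta\sum_is_i\,w_2(z-z_i,t;\varepsilon_2).\tag{15}$$

We check that these laws belong to $\mathcal P_n(P_0)$. Distinct bumps of $\Phi_j$ are at distance at least $2^{1/\eta_j}h_j$, so $\Phi_j$ is $\eta_j$-Hölder with constant $M_j$. Since $|\Phi_2|\le\phi$, its Hölder constant for any exponent below $\eta_2$ is $o(1)$. Also, $\Phi_1=0$ when $\eta_2=\eta_1$. In all cases, then:

- $\theta-\theta_0$ is $\eta_\gamma$-Hölder with constant $(\zeta+o(1))M_1$;
- $a-a_0$ is $\eta_\alpha$-Hölder in $z$ with constant $(\zeta+o(1))M_\alpha$;
- $|a-a_0|\le\zeta\min(\phi,Ae^{-\beta t})$.

Condition $(A_3)$ and the bound on $\sup|\lambda-\lambda_0|$ hold for large $n$. If $P_0$ is interior and $\zeta$ is small, the three properties give $(A_1)$ and $(A_2)$.

If $P_0$ is regular, any $\zeta<1$ is allowed. To see this, note that
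$$|\gamma(x)-\gamma(x')|=\gamma(x)\gamma(x')|\theta(x)-\theta(x')|\quad\text{and}\quad\gamma_0^2(x_0)M_1=M_\gamma.$$
Regularity then gives $(A_1)$ for pairs in a small fixed neighbourhood of $x_0$. Any other pair affected by the perturbation is separated by a distance bounded from below, and the slack in the constants absorbs a change of order $\phi$. Likewise, $(A_2)$ follows from regularity when $t$ exceeds a large constant, and from the slack in $A$ otherwise.

Say that an estimator *fails* in cell $i$ if $\max_l|\tilde\gamma_n(z_{il})-\gamma(z_{il})|>\zeta^2\psi$. On the core, $\Phi_2=s_i\varepsilon_2+o(\phi)$. So the values of $\gamma(z_{il})$ for $(s_i,s_{il})=(1,1)$ and $(-1,-1)$ differ by $(2\zeta+o(1))\psi$. For large $n$, any guess fails for at least one of them.

*Step 2: an auxiliary experiment.* Fix a cell, and delete the second sum of (15) on its core, without changing the definition of failure. The data in the cell then split into independent parts. The law of the part outside the core depends only on $s_i$. The law of the part in the $l$th small ball depends only on $s_{il}$. The rest does not depend on the signs.

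Consider a part associated with a bump $w_j$, where $u_j>0$. Let $\Lambda^\pm$ be its two likelihood ratios with respect to $P_0$. By (4) and Lemma 1(i), the energy defined in Lemma 3 is at most $(\zeta^2+o(1))\,2u_j\log n/k$. Choose $p>0$ with $(1+p)\zeta<1$. Markov's inequality and Lemma 3 with exponent $-p$ give
$$\mathbb P_0\big(\Lambda^\pm\le n^{-\zeta u_j/k}\big)\le n^{-p\{\zeta-(1+p)\zeta^2-o(1)\}u_j/k}\to0.$$
The affinity $\mathbb E_0\min(\Lambda^+,\Lambda^-)$ is therefore at least $\pi_j:=\frac12n^{-\zeta u_j/k}$ for large $n$. This also holds, trivially, if $u_j=0$.

Two laws with affinity at least $\pi_j$ share a mixture component of weight $\pi_j$. We may thus generate each part by first tossing a coin, independently of the signs. With probability $\pi_j$ the coin *erases* the sign, meaning that the part is drawn from the common component.

Reveal the coins. If $s_i$ and some $s_{il}$ are both erased, this pair of signs is conditionally uniform. Failure then has conditional probability at least $1/4$. So every rule fails with probability at least
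$$\tfrac14\pi_2\{1-(1-\pi_1)^{K'}\}\ge\tfrac18\pi_2\min(1,K'\pi_1)\ge n^{-\zeta p_2/k-o(1)}.\tag{16}$$
The last inequality uses both constraints defining $\mathcal U$. First, $u_2\le p_2$ bounds $\pi_2$, which suffices if $u_1=0$. Second, if $u_1>0$, then $u_1+u_2\le p_1$ gives
$$p_1-p_2-\zeta(u_1+u_2)\ge(1-\zeta)p_1-p_2\ge-\zeta p_2,$$
which bounds $\pi_2K'\pi_1$.

*Step 3: return to the true experiment.* The deleted function is zero unless $k_2=k$. In that case its energy is at most
$$Cn(h_2/\log n)^d\phi^{2+q}\le Cn\phi^k/\log n\le C.$$
Let $F$ be the failure event of a rule based on one cell. By Lemma 3 and Hölder's inequality, for each $p>1$ its probability in the auxiliary experiment is at most $C_p\mathbb P(F)^{1-1/p}$. Both probabilities are averaged over the signs.

Take $p$ so large that $\zeta p/(p-1)<1$. By (16), every rule has $\mathbb P(F)\ge\varpi_n$, where $K\varpi_n\to\infty$. By Lemma 4, every estimator fails in some cell with probability at least $1-e^{-K\varpi_n}$, which tends to 1.

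Taking $\zeta$ close to 1 proves the first statement, and taking it small proves the second. If $k_1>k_2$, then $\Phi_2=0$, so $\alpha$ was never changed. ∎

**Proof of Theorem 3.** Put $\tau=\log\omega_n$, which is $O(\log n)$, and $\varepsilon=(c'\log n/N_n)^{1/k_1}$. Keep $a=a_0$ and take
$$\theta=\theta_0+\sum_{i=1}^Ks_i(\varepsilon-M\|z-z_i\|^{\eta_\gamma})_+,$$
with $K\asymp\varepsilon^{-p_1}$ bumps in $U$, separated as in the previous proof. For a small fixed $M$ and large $n$, these laws lie in $\mathcal P_n(P_0)$.

Let $g$ be one signed bump, evaluated at $X$. On its support, the likelihood ratio of $(X,Y\vee\omega_n)$ with respect to $P_0$ is
$$\Lambda=\Big(1+\frac g{\lambda_0}\Big)e^{-gZ}\ \text{ if }Z>\tau,\qquad\Lambda=\frac{1-\bar F_0(\omega_n|X)e^{-g\tau}}{1-\bar F_0(\omega_n|X)}\ \text{ otherwise}.$$
Since $\tau\to\infty$ and $\varepsilon\tau\to0$, the difference $|\Lambda-1|$ is at most $C\varepsilon Ze^{\varepsilon Z}$ in the first case and $C\varepsilon\tau\bar F_0(\omega_n|X)$ in the second. On $U$ we have $r_0(z,t)\le Ce^{-t/\gamma^*}$. Hence
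$$n'\,\mathbb E_0(\Lambda-1)^2\le Cn\varepsilon^{2+p_1}\tau^2e^{-\tau/\gamma^*}=Cc'\log n.$$

The Hellinger affinity of the two Poisson laws attached to this bump is
$$\exp\Big\{-\frac{n'}2\mathbb E_0\big(\sqrt{\Lambda^+}-\sqrt{\Lambda^-}\big)^2\Big\}\ge n^{-Cc'}.$$
Their affinity is at least half its square [24, Lemma 2.3]. So any rule based on the data over this bump errs by more than $c\varepsilon$ at its centre with probability at least $\frac14n^{-2Cc'}$.

By the assumption on $N_n$, the number $K$ eventually exceeds a positive power of $n$ that does not depend on $c'$. Choose $c'$ small and apply Lemma 4. ∎

**Proof of Theorem 4.** (i) We use the whole sample and work on one block $W$. Only cubes $Q\subset W$ with side at least $1/n$ are tested. Let $n_Q(j)=\#\{i:X_i\in Q,\ Z_i>j\}$.

A *candidate* is a family $(v_0,\dots,v_n)$ of functions on $W$ that are constant on cubes of side $2^{-n}$ and take values in $2^{-n}\mathbb Z\cap[0,n]$. It is *feasible* if, for all $Q$ and $j\le n$,
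$$\Big|\sum_{i:\,X_i\in Q,\,Z_i>j}\big(\mathbb 1_{\{Z_i>j+1\}}-e^{-v_j(X_i)}\big)\Big|\le2\sqrt{(d+3)\,n_Q(j)\log n}.$$
It has *precision* $\varepsilon$ if there are side lengths $\ell_1,\ell_2$ of tested cubes and an integer $\tau\le n$ such that:

- (a) on each cube $Q$ of side $\ell_1$, the oscillation of $v_0$ is at most $\varepsilon$, and $n_Q(0)\ge\varepsilon^{-2}\log n$;
- (b) on each cube $Q$ of side $\ell_2$, the oscillation of every $v_j-v_0$ is at most $\varepsilon$, and $n_Q(\tau)\ge\varepsilon^{-2}\log n$;
- (c) $|v_j-v_\tau|\le\varepsilon$ on $W$ for all $j\ge\tau$.

Choose a feasible candidate and a triple $(\ell_1,\ell_2,\tau)$ with the smallest precision in $\{2^{-1},\dots,2^{-n}\}$, breaking ties by a fixed order. Set $\check\gamma_n=1/v_\tau$ on $W$, or $\check\gamma_n=1$ if this is undefined.

Consider the *true candidate*, obtained by rounding the functions $\int_j^{j+1}\lambda(\cdot,t)dt$. The rounding error is $O(2^{-cn})$. Apply Hoeffding's inequality given the covariates and the set $\{i:Z_i>j\}$. Each feasibility constraint then fails with probability at most $2n^{-2(d+3)}$. There are $O(n^{d+1})$ constraints over all blocks meeting $\Omega$.

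Fix $x\in W$, and let $\varepsilon$ be $C_2(\log n/n)^{1/k(x)}$, rounded up to a power of 2. Since $\eta_\alpha\ge\eta_\gamma$, the true candidate satisfies the oscillation bounds and (c) with
$$\ell_1\asymp\varepsilon^{1/\eta_\gamma},\qquad\ell_2\asymp\varepsilon^{1/\eta_\alpha},\qquad\tau=\beta^{-1}\log(1/\varepsilon)+O(1),$$
where the implied constants do not depend on $C_2$. The function $\theta$ varies by $o(1/\log n)$ on $W$. By (4), the expected counts in (a) and (b) are thus at least $cn\varepsilon^{k(x)-2}$. For large $C_2$, the true candidate therefore has precision $\varepsilon$ w.o.p., and its value at level $\tau$ is $\theta+O(\varepsilon)$.

On these events the chosen candidate also has precision $\varepsilon$. Denote the two candidates by $v$ and $v'$, labelled so that $\ell_2\le\ell_2'$, and put $g_j=v_j-v_j'$. We use the following fact.

$(*)$ If $g_j$ oscillates by $O(\varepsilon)$ on $Q$ and $n_Q(j)\ge\varepsilon^{-2}\log n$, then $g_j=O(\varepsilon)$ on $Q$.

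This is clear if $g_j$ changes sign on $Q$. Otherwise, feasibility shows that the average of $|e^{-v_j}-e^{-v_j'}|$ over the $n_Q(j)$ points is $O(\varepsilon)$. One of the two candidates is bounded by $C_0+1$, so $g_j=O(\varepsilon)$ at some point, and $(*)$ follows.

Apply $(*)$ to the cubes of side $\ell_1\wedge\ell_1'$. This gives $g_0=O(\varepsilon)$ on $W$. By (b), $g_\tau$ then oscillates by $O(\varepsilon)$ on cubes of side $\ell_2$, so $g_\tau=O(\varepsilon)$ on $W$.

If $\tau'\le\tau$, condition (c) gives $v_\tau-v'_{\tau'}=O(\varepsilon)$. If $\tau'>\tau$, then
$$g_{\tau'}=v_\tau-v'_{\tau'}+O(\varepsilon)=v'_\tau-v'_{\tau'}+O(\varepsilon).$$
By (b) for $v'$, this function oscillates by $O(\varepsilon)$ on cubes of side $\ell_2'$. So $(*)$ again gives $v_\tau-v'_{\tau'}=O(\varepsilon)$.

In both cases $1/\check\gamma_n=\theta+O(\varepsilon)$ on $W$. Since $\varepsilon\asymp\psi_n$ on $W$, part (i) follows.

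(ii) Under $P_0$, let $X$ be uniform on $S$ and let $Y$ be independent of $X$, with survival function $1/y$ for $y\ge1$. Fix $x_0\in\Omega$ and a small $M>0$. Put
$$\varepsilon=n^{-1/(2+d/\eta+1/\beta)},\qquad\Phi(z)=(\varepsilon-M\|z-x_0\|^\eta)_+.$$
The law with $(\theta,a)=(1+\Phi,0)$ belongs to the first class. The law with $(\theta,a)=(1,-\min(\Phi,Ae^{-\beta t}))$ belongs to the second.

Their hazards differ by $(\Phi-Ae^{-\beta t})_+$, which has bounded energy by the computation in Lemma 1(i). By Lemma 3 with $p=1/2$, the Hellinger affinity of the two Poisson laws is bounded away from zero, and hence so is their affinity.

Their tail-indices at $x_0$ differ by $(1+o(1))\varepsilon$. On the other hand, $k(x_0)\le2+d/\eta+1/\beta-c$ in both classes, so $\psi_n(x_0)\le n^{-c}\varepsilon$ for both laws. This proves (ii). ∎

## Appendix: Auxiliary results and proofs

The first lemma identifies $c_1$ and $c_2$, and shows that (2) is stable under small changes of its parameters.

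**Lemma 1.** *(i) For $0<\varepsilon\le A$,*
$$J\int w_1^2(z;\varepsilon)\,dz=c_1\varepsilon^{k_1},\qquad\frac D\theta\iint w_2^2(z,t;\varepsilon)e^{-\theta t}\,dt\,dz=c_2\varepsilon^{k_2}.$$
*With $w_j$ in place of $w_j^2$, these expressions equal $\frac12k_jc_j\varepsilon^{k_j-1}$.*

*(ii) Let $(\theta,D,J)$ range over a compact subset of $(0,\infty)^3$. Then $\phi_n\asymp(\log n/n)^{1/k}$ uniformly. If $\theta$ is changed by $o(1/\log n)$ and $D,J$ by $o(1)$, then $\phi_n$ is multiplied by $1+o(1)$.*

**Proof of Lemma 1.** (i) The set $\{z:M\|z\|^\eta\le u\}$ has volume $\mathcal V(u/M)^{d/\eta}$. For $v\le A$, the set $\{t:Ae^{-\beta t}\le v\}$ has mass $\theta^{-1}(v/A)^q$ under $e^{-\theta t}dt$. The second identity therefore follows from Dirichlet's integral
$$\iint_{u,v>0}(\varepsilon-u-v)_+^2\,pu^{p-1}\,qv^{q-1}\,du\,dv=\frac{2\,\Gamma(p+1)\Gamma(q+1)}{\Gamma(p+q+3)}\,\varepsilon^{2+p+q}.$$
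The first follows from its one-variable version. Differentiating in $\varepsilon$ gives the last assertion.

(ii) Write $\phi_n=\max_{\mathcal U}\sum_je_ju_j^{1/k_j}$, with $e_j=\{2\log n/(kc_jn)\}^{1/k_j}$. The set $\mathcal U$ is bounded and contains $(p_2/2,p_2/2)$, so $\phi_n\asymp e_1+e_2\asymp(\log n/n)^{1/k}$. The stated changes multiply each $e_j$ by $1+o(1)$. They change $u_j^{1/k_j}$ by $o(1)$, uniformly on $\mathcal U$. ∎

The second lemma controls the tuning step. Put
$$J_j(x)=\frac{\Delta^2}{1/r(x,t_j)-1/r(x,t_{j-1})},\qquad J^{(n)}(x)=\sum_{j=1}^{j_n}J_j(x).$$

**Lemma 2.** *(i) Uniformly over $\mathcal P$, the following holds w.o.p. For all blocks $W$ meeting $\Omega$, all $x\in W^+$, all cubes $Q\subset W^+$ and all $1\le j\le j_n$, the ratios*
$$\frac{\bar\theta}{\theta(x)},\qquad\frac{\bar D}{D(x)},\qquad\frac{\bar J_j}{J_j(x)},\qquad\frac{|Q|\bar J_j}{\Delta^2}\Big\{\frac1{G_Q(t_j)}-\frac1{G_Q(t_{j-1})}\Big\}$$
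*are $1+O(e^{-c\sqrt{\log n}})$. Moreover, $(\bar\theta,\bar D,\bar J)$ lies in a fixed compact subset of $(0,\infty)^3$.*

*(ii) For every $P_0\in\mathcal P$, we have $\sup_S|J^{(n)}-J|\to0$ uniformly over $\mathcal P_n(P_0)$.*

**Proof of Lemma 2.** (i) For $t\le t_*+1$ we have $G_W(t)\ge e^{-C\sqrt{\log n}}$. By Bernstein's inequality, $\bar G_W/G_W=1+O(n^{-1/3})$ w.o.p. at all the levels used. By (4), both $\bar r(t)$ and $G_Q(t)/|Q|$ then equal $r(x,t)\{1+O(e^{-c\sqrt{\log n}})\}$ at these levels. The claims about $\bar\theta$ and $\bar D$ follow from the first part of (4).

Next,
$$\frac1{r(x,t_j)}-\frac1{r(x,t_{j-1})}=\int_{t_{j-1}}^{t_j}\frac{\lambda(x,t)}{r(x,t)}\,dt\asymp\frac\Delta{r(x,t_j)}.$$
Taking this difference thus magnifies relative errors by at most $C\log n$, which gives the other two ratios.

Let $\lambda^{(n)}(x,\cdot)$ be the step function obtained by averaging $\lambda(x,\cdot)$ over each interval $((j-1)\Delta,j\Delta]$. The same identity shows that
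$$J^{(n)}(x)=(1+O(\Delta))\int_0^{t_{j_n}}\frac{r(x,t)}{\lambda^{(n)}(x,t)}\,dt.$$
By $(A_3)$, this is bounded above and away from zero.

(ii) The last display gives
$$|J^{(n)}(x)-J(x)|\le C\int_0^\infty|\lambda^{(n)}(x,t)-\lambda(x,t)|e^{-t/C_0}dt+o(1).$$
Under $P_0$, the integral tends to zero for each $x$, by Lebesgue's differentiation theorem and dominated convergence. By $(A_1)$ these integrals are equicontinuous in $x$, so the convergence is uniform on $S$. Within $\mathcal P_n(P_0)$ they change by $O((\log n)^{-2})$. ∎

The third lemma computes moments of likelihood ratios. Fix $P_0\in\mathcal P$. For a measurable function $g$ on $S\times[0,\infty)$, let $P_g$ be the law with hazard $\lambda_0+g$, and let $\Pi_g$ be the law of the Poisson process with intensity $n'P_g$. Define the *energy* of $g$ by
$$\mathcal E(g)=n\iint g^2\,\frac{r_0}{\lambda_0}.$$

**Lemma 3.** *Fix $p\in\mathbb R$ and $c>0$. Uniformly over $|g|,|g'|\le n^{-c}$,*
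$$\log\int\Big(\frac{d\Pi_{g'}}{d\Pi_g}\Big)^pd\Pi_g=\Big\{\frac{p(p-1)}2+o(1)\Big\}\mathcal E(g'-g)+o(1).$$

**Proof of Lemma 3.** By the exponential formula for Poisson processes, the left-hand side equals $n'\{\int(dP_{g'}/dP_g)^pdP_g-1\}$. Put $\lambda=\lambda_0+g$, $\lambda'=\lambda_0+g'$ and $\tilde\lambda=(1-p)\lambda+p\lambda'$. For large $n$ we have $\tilde\lambda\ge1/(2C_0)$, so $\int_0^\infty\tilde\lambda\exp(-\int_0^t\tilde\lambda)\,dt=1$. The left-hand side is therefore
$$n'\int_S\int_0^\infty\big\{\lambda^{1-p}(\lambda')^p-\tilde\lambda\big\}\,fc_L\exp\Big(-\int_0^t\tilde\lambda\Big)\,dt\,dz.$$
By Taylor's formula, the term in braces is $\{p(p-1)/2+o(1)\}(g'-g)^2/\lambda_0$. For $t\le\log^2n$, the remaining factor is $(1+o(1))r_0$. The range $t>\log^2n$ contributes $o(1)$. ∎

The last lemma is the product argument commonly used in lower bounds for the uniform norm, as in [21, 22].

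**Lemma 4.** *Let $(\vartheta_i,O_i)$, $1\le i\le K$, be independent pairs, where $\vartheta_i$ takes finitely many values and $O_i$ is observed. A decision is made for each $i$, and whether it fails depends only on that decision and on $\vartheta_i$. Suppose that every rule based on $O_i$ alone fails with probability at least $\varpi$. Then every rule based on all the observations and on independent auxiliary data fails for some $i$ with probability at least $1-e^{-K\varpi}$.*

**Proof of Lemma 4.** Let $H_i(O_i)$ be the largest conditional probability of success for index $i$, given $O_i$. It is a maximum over finitely many sets of values of $\vartheta_i$, so a measurable rule attains it. Hence $\mathbb EH_i(O_i)\le1-\varpi$.

Given all the data, the $\vartheta_i$ are independent, and the conditional law of $\vartheta_i$ depends only on $O_i$. The probability of no failure is therefore at most $\mathbb E\prod_iH_i(O_i)\le(1-\varpi)^K$. ∎
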